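\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\Hbar}{\overline{H}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bs}{\bm{s}}
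\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\bomega}{\bm{\omega}}
\newcommand{\bzeta}{\bm{\zeta}}

\begin{document}

\title[The spectral representation from univariate excesses]{Multivariate generalized Pareto distributions: the spectral representation from univariate excesses, with a sharp error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A standardized multivariate generalized Pareto vector is the sum of a spectral random vector and an independent unit exponential variable. We show that this representation follows from univariate information alone: it is enough that every convex combination of the components has unit exponential excesses over zero. If this holds up to an error $\eps$, then the representation holds up to an error of order $1/\log\log(1/\eps)$, and this order is optimal. On the original scale, with a common shape parameter $\gamma$, the corresponding property of nonnegative linear combinations characterizes the generalized Pareto family if and only if $\gamma\le0$.
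\end{abstract}

\maketitle

\section{Introduction}

In one dimension, a generalized Pareto (GP) variable is an explicit transformation of a unit exponential variable $E$. Whether a distribution is GP can be read off from a single survival function.

In dimension $d\ge2$, the GP distributions of \citet{RT06} form a nonparametric family. Its structure is described by the main result of \citet[Theorems~4.3 and~4.4]{RSW}. After marginal standardization, the GP vectors are exactly the vectors $\bZ=\bS+E$, where $\max(\bS)=0$ and $\bS$ is independent of $E$, and the law of $\bS$ is unique. There are versions for processes \citep{FdH14} and for other risk functionals than the maximum \citep{DR15}. Recently, \citet[Proposition~3.2]{HRSE26} gave one for a GP vector restricted to a half-space. All these results start from a hypothesis on the joint law: either a formula for it, or a homogeneity relation valid for all Borel sets.

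One consequence of the representation is that, for every vector $\bp$ of convex weights,
\begin{equation}\label{eq:exp}
\Pr[\bp^\top\bZ>t]=e^{-t}\Pr[\bp^\top\bZ>0],\qquad t\ge0.
\end{equation}
A similar property holds on the original scale whenever the margins share a shape parameter $\gamma$ \citep{RSWb,RSW}. It is called sum-stability in \citet{KRSW19}. Relation \eqref{eq:exp} concerns one real variable at a time. It prescribes neither the probability that this variable is positive nor its law on the negative half-line.

Our aim is to strengthen the representation theorem in two ways. First, we show that \eqref{eq:exp} alone implies $\bZ=\bS+E$. No density or moment condition is needed, and components may equal $-\infty$. Second, we allow \eqref{eq:exp} to fail by $\eps$, and prove that the worst-case error in the representation is then of exact order $1/\log\log(1/\eps)$. We also show that sum-stability characterizes the GP family for every $\gamma\le0$ and for no $\gamma>0$. To our knowledge, no converse to sum-stability was known.

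These are results of Cram\'er--Wold type. \citet{dH78} characterized max-stable laws by max-linear combinations. Regular variation of a vector can be deduced from that of its linear combinations if the index is not an integer \citep{BDM02}, but not in general \citep{HL06}. \citet{BL09} related this to support theorems for the Radon transform, and we follow their point of view. Our uniqueness lemma adapts the moment argument of \citet{S82}; a related planar support theorem under exponential decay is due to \citet{DO23}. Logarithmic error bounds for restricted Radon data, under support conditions, were proved by \citet{CDR14} and, through moments, by \citet{AB14}. \citet{C26} obtained the sharp order $1/\log(1/\eps)$ for laws on a ball and a restricted set of directions. These bounds do not cover our situation, where the support is unbounded, lower tails are arbitrary, and only the positive part of each projection is constrained.

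Section~\ref{sec:basics} collects the facts we use. The exact representation is in Section~\ref{sec:repr} and the sharp error bound in Section~\ref{sec:approx}. Section~\ref{sec:pos} treats positive shape parameters, and Section~\ref{sec:free} removes the assumption that the parameters of the linear combinations are known. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:suppl}.

\subsection*{Notation}
Throughout, $d\ge2$. Operations on vectors act componentwise, and a scalar added to a vector is added to each component. Expressions involving $\gamma$ are defined by continuity at $\gamma=0$. We put $x_+=\max(x,0)$ and $\Hbar_\gamma(t)=(1+\gamma t)_+^{-1/\gamma}$ for $t\ge0$. The maximum norm is $\|\cdot\|$, the sum norm is $|\cdot|_1$, and $\Delta=\{\bp\in[0,1]^d:|\bp|_1=1\}$. For $\ba\in[0,\infty)^d$ and $\bx\in[-\infty,\infty)^d$, we let $\ba^\top\bx=\sum_{j:a_j>0}a_jx_j$. We write $\law(\bX)$ for the law of $\bX$, $|\mu|$ for the variation of a signed measure, and $\E[Y;A]=\E[Y\1_A]$.

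\section{Basics}\label{sec:basics}

Let $\LL=\{\bx\in[-\infty,\infty)^d:\max(\bx)>0\}$.

\begin{definition}
An \emph{excess vector} is a random vector $\bX$ with values in $\LL$ such that $\Pr[X_j>0]>0$ for all $j$. A \emph{spectral random vector} is a random vector $\bS$ in $[-\infty,0]^d$ such that $\max(\bS)=0$ almost surely and $\Pr[S_j>-\infty]>0$ for all $j$.
\end{definition}

If $\bZ$ is an excess vector, then $\bZ-\max(\bZ)$ is a spectral random vector. An excess vector $\bZ$ is \emph{standard GP} if
\[
\Pr[\bZ\le\bz]=\ell(\bm\pi e^{-\min(\bz,\bm0)})-\ell(\bm\pi e^{-\bz}),\qquad\bz\in\R^d,
\]
for a stable tail dependence function $\ell$ and some $\bm\pi\in(0,1]^d$ with $\ell(\bm\pi)=1$. A \emph{GP vector} with scale $\bsigma\in(0,\infty)^d$ and shape $\bgamma\in\R^d$ is a vector
\begin{equation}\label{eq:Z2X}
\bX=\bsigma\,\frac{e^{\bgamma\bZ}-1}{\bgamma}
\end{equation}
with $\bZ$ standard GP. We use three results of \citet{RSW}, numbered as in the arXiv version.

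\begin{itemize}
\item[(R1)] (Proposition~3.2.) A GP vector satisfies $\Pr[X_j>t\mid X_j>0]=\Hbar_{\gamma_j}(t/\sigma_j)$ for $t\ge0$. In particular, these conditional margins determine $\bsigma$ and $\bgamma$.
\item[(R2)] (Theorems~4.3 and~4.4.) The standard GP laws are exactly the laws of $\bS+E$, with $\bS$ a spectral random vector and $E$ an independent unit exponential variable. The law of $\bS$ is unique.
\item[(R3)] (Proposition~9.1.) If $\bX$ is GP with $\gamma_1=\dots=\gamma_d=\gamma$, then, for all $\ba\in[0,\infty)^d\setminus\{\bm0\}$,
\begin{equation}\label{eq:sum}
\Pr[\ba^\top\bX>t]=\Pr[\ba^\top\bX>0]\;\Hbar_\gamma(t/\ba^\top\bsigma),\qquad t\ge0.
\end{equation}
\end{itemize}

\section{Stochastic representation}\label{sec:repr}

For nonpositive shape parameters, the univariate relations \eqref{eq:sum} force the whole multivariate structure.

\begin{theorem}\label{thm:exact}
Let $\bX$ be an excess vector, let $\gamma\le0$ and let $\bsigma\in(0,\infty)^d$. The following are equivalent:
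\begin{itemize}
\item[(i)] relation \eqref{eq:sum} holds for all $\ba\in[0,\infty)^d\setminus\{\bm0\}$;
\item[(ii)] $\bX=\bsigma(e^{\gamma(\bS+E)}-1)/\gamma$, with $\bS$ a spectral random vector and $E$ an independent unit exponential variable;
\item[(iii)] $\bX$ is GP with scale $\bsigma$ and shape $(\gamma,\dots,\gamma)$.
\end{itemize}
In that case, the law of $\bS$ is determined by $\bsigma$, $\gamma$ and the function $\ba\mapsto\Pr[\ba^\top\bX>0]$.

If $\bX$ takes values in $\R^d$, it is enough in \textup{(i)} to let $\ba$ range over an open cone $A\subset(0,\infty)^d$ whose closure contains the $d$ unit vectors.
\end{theorem}

The case $\gamma=0$ and $\bsigma=(1,\dots,1)$ says that an excess vector is standard GP if and only if \eqref{eq:exp} holds for all $\bp\in\Delta$. Through \eqref{eq:Z2X}, this characterizes \emph{all} GP distributions, whatever their shape vector.

\begin{remark}[Choice of weights]
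The condition on the closure of $A$ cannot be dropped. If the closure misses the $j$th unit vector, there is $c>0$ such that $\sum_{i\ne j}a_i\ge ca_j$ on $A$. The box $\{0<x_j<1,\ x_i<-1/c\text{ for }i\ne j\}$ then meets none of the half-spaces $\{\ba^\top\bx>0\}$, $\ba\in A$. Take a GP law on $\R^d$ that charges the box, and move the mass of the box to one of its points. The new law satisfies \eqref{eq:sum} on $A$, but violates (R1).
\end{remark}

The result extends to processes. The exponentials of the processes below are, up to normalization, the simple Pareto processes of \citet{FdH14}.

\begin{corollary}\label{cor:process}
Let $Z$ be a real process with continuous paths on a compact metric space, with $\max Z>0$ almost surely. Then $\max Z$ is unit exponential and independent of $Z-\max Z$ if and only if every finite convex combination $V=\sum_ip_iZ(\xi_i)$ satisfies $\Pr[V>t]=e^{-t}\Pr[V>0]$ for all $t\ge0$.
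\end{corollary}

\section{Approximate representation}\label{sec:approx}

For an arbitrary excess vector $\bZ$, we measure the deviation from \eqref{eq:exp} by
\[
\dev(\bZ)=\sup_{\bp\in\Delta}\ \sup_{t\ge0}\ \bigl|\Pr[\bp^\top\bZ>t]-e^{-t}\Pr[\bp^\top\bZ>0]\bigr|.
\]
The topology of $\LL$ is generated by the metric
\[
\rho(\bz,\bz')=|\max(\bz)-\max(\bz')|+\bigl\|e^{\bz-\max(\bz)}-e^{\bz'-\max(\bz')}\bigr\|.
\]
Let $\dBL(\bZ,\bZ')$ be the supremum of $|\E f(\bZ)-\E f(\bZ')|$ over all $f:\LL\to[-1,1]$ that are $1$-Lipschitz for $\rho$. This bounded Lipschitz distance metrizes weak convergence on $\LL$.

\begin{theorem}\label{thm:approx}
There are constants $C,c,\eps_0>0$, depending only on $d$, such that the following holds for $0<\eps\le\eps_0$.
\begin{itemize}
\item[(a)] Let $\bZ$ be an excess vector with $\dev(\bZ)\le\eps$. Put $\bS=\bZ-\max(\bZ)$, and let $E$ be a unit exponential variable independent of $\bZ$. Then
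\[
\dBL(\bZ,\bS+E)\le\frac{C}{\log\log(1/\eps)}.
\]
\item[(b)] There is an excess vector $\bZ$ in $\R^d$ with $\dev(\bZ)\le\eps$ such that, for every standard GP vector $\bZ'$,
\[
\dBL(\bZ,\bZ')\ge\frac{c}{\log\log(1/\eps)}.
\]
\end{itemize}
\end{theorem}

If $\dev(\bZ)=0$, letting $\eps\downarrow0$ in (a) gives back the exact representation. The bound is uniform over all dependence structures, all marginal exceedance probabilities and all lower tails.

\begin{remark}[Model checking]
By Theorem~\ref{thm:exact}, every departure from the standard GP family shows up in the excess distribution of some convex combination. By Theorem~\ref{thm:approx}(b), a departure of size $\delta$ may change these distributions by no more than $\exp(-e^{c/\delta})$. Diagnostics based only on sum-stability can therefore be very insensitive.
\end{remark}

Theorem~\ref{thm:approx} concerns the standardized scale. We do not determine the rate for approximate versions of \eqref{eq:sum} with $\gamma<0$.

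\section{Positive shape parameters}\label{sec:pos}

The restriction $\gamma\le0$ in Theorem~\ref{thm:exact} is necessary. For $\gamma>0$ the characterization fails at every GP law whose spectral vector takes infinitely many values.

\begin{theorem}\label{thm:pos}
Let $\bX$ be GP with scale $\bsigma$ and common shape $\gamma>0$, and suppose that the law of its spectral random vector is not concentrated on a finite set. Then there is an excess vector $\bX'$ that is not GP, whose law has the same null sets as that of $\bX$, and such that
\[
\Pr[\ba^\top\bX'>t]=\Pr[\ba^\top\bX>t],\qquad\ba\in[0,\infty)^d,\ t\ge0.
\]
\end{theorem}

\begin{remark}[Link with regular variation]
The proof uses a homogeneous perturbation of integer index, an idea found in \citet{HL06} and \citet{BL09}. In the asymptotic problem studied there, only integer values of $1/\gamma$ are exceptional. Here the perturbation may have a lighter tail than $\bX$, so every $\gamma>0$ is affected. There is no conflict with Theorem~D of \citet{BL09} on measures supported in a cone, which also uses hyperplanes whose normals have components of both signs.
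\end{remark}

\section{Unspecified parameters}\label{sec:free}

Relation \eqref{eq:sum} prescribes a constant shape and a scale that is linear in $\ba$. Some condition of this kind is needed. To see this, let $\bm N$ be a standard normal vector independent of $E$, and let $\bX$ have the law of $\sqrt{2E}\bm N$ conditioned to lie in $\LL$. The variable $\sqrt{2E}\,\ba^\top\bm N$ has a Laplace distribution, so the excess of $\ba^\top\bX$ is exponential with scale $(\sum_ja_j^2)^{1/2}$. By (R1) and (R3), $\bX$ is not GP.

The next result shows that a weak form of tail dependence is all that is missing in such examples.

\begin{theorem}\label{thm:free}
Let $\bX$ be an excess vector in $\R^d$ such that $\law(X_j\mid X_j>0)$ is GP with scale $\sigma_j$ and shape $\gamma_j\le0$, for every $j$. Suppose that $\law(\ba^\top\bX\mid\ba^\top\bX>0)$ is univariate GP, with arbitrary parameters, for every $\ba\in(0,\infty)^d$ for which it is defined. Put $\bZ=\bgamma^{-1}\log(1+\bgamma\bX/\bsigma)$. Then $\bX$ is GP if and only if
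\begin{equation}\label{eq:dep}
\limsup_{t\to\infty}\,t^{-1}\log\Pr[\min(\bZ)>t]=-1,
\end{equation}
and in that case $\gamma_1=\dots=\gamma_d$.
\end{theorem}

Condition \eqref{eq:dep} holds in particular if $\Pr[\min(\bZ)>t\mid Z_1>t]$ does not tend to zero.

\appendix

\section{Proofs}\label{app:proofs}

\subsection*{Proofs for Section~\ref{sec:repr}}

Part (a) of the following lemma is proved by the method of \citet{S82}, as presented in \citet[proof of Theorem~B]{BL09}. The lemma is also valid for $d=1$.

\begin{lemma}\label{lem:support}
Let $\mu$ be a finite signed measure on $[-\infty,\infty)^d$ with $\int e^{c\max(\bx)}\dd|\mu|<\infty$ for some $c>0$. Suppose that $\mu\{\ba^\top\bx>t\}=0$ for all $t\ge0$ and $\ba\in A$, where either
\begin{itemize}
\item[(a)] $\mu$ is concentrated on $\R^d$, and $A\subset(0,\infty)^d$ is open with all unit vectors in its closure; or
\item[(b)] $A=[0,\infty)^d\setminus\{\bm0\}$.
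\end{itemize}
Then the restriction of $\mu$ to $\LL$ is zero.
\end{lemma}

\begin{proof}
(a) For $\ba\in A$, we have
\begin{equation}\label{eq:cone}
\ba^\top\bx>0\quad\Longrightarrow\quad\|\bx\|\le\frac{|\ba|_1}{\min(\ba)}\max(\bx).
\end{equation}
Let $\phi$ be continuous with compact support in $(0,\infty)$, and let $\phi_r$ be its $r$-fold primitive vanishing on $(-\infty,0]$. By hypothesis, $\int\phi_r(\ba^\top\bx)\dd\mu=0$ for $\ba\in A$. By \eqref{eq:cone} and the exponential moment, we may differentiate $r$ times in $\ba$ under the integral sign. Hence
\[
\int\bx^{\balpha}\,\phi(\ba^\top\bx)\dd\mu=0
\]
for every multi-index $\balpha$ with $|\balpha|_1=r$, and every $r\ge0$. The measure $\phi(\ba^\top\bx)\,\mu(\mathrm d\bx)$ thus has all moments equal to zero. By \eqref{eq:cone} it has an exponential moment in $\|\bx\|$, so its Fourier transform is real analytic and hence zero. Therefore $\mu$ vanishes on $\{\ba^\top\bx>0\}$ for each $\ba\in A$. Countably many of these open half-spaces cover $\LL\cap\R^d$.

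(b) For nonempty $J\subset\{1,\dots,d\}$, let $F_J$ be the set of $\bx\in\LL$ whose finite coordinates are exactly those in $J$. Restrict $\mu$ to $\{\bx_J\in\R^J\}$, project onto $\R^J$, and apply (a) with $A=(0,\infty)^J$. For all Borel sets $B\subset\{\by\in\R^J:\max(\by)>0\}$, we obtain
\[
0=\mu\{\bx_J\in B\}=\sum_{K\supset J}\mu(F_K\cap\{\bx_J\in B\}).
\]
By downward induction on the size of $J$, the measure $\mu$ vanishes on each $F_J$. These sets partition $\LL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By (R2) and (R3), statements (ii) and (iii) are equivalent and imply (i). Assume (i), or its weaker form for vectors in $\R^d$. Then
\[
\Pr[X_j>t]\le\Hbar_\gamma(t/\sigma_j),\qquad t\ge0;
\]
under the weaker form, this follows from Fatou's lemma as $\ba$ tends to the $j$th unit vector. Since $\gamma\le0$, we have $\E e^{c\max(\bX)}<\infty$ for some $c>0$. If $\gamma<0$, we also have $X_j<\sigma_j/|\gamma|$ almost surely. So $\bX=\bsigma(e^{\gamma\bZ}-1)/\gamma$ for an excess vector $\bZ$.

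Fix $r\ge0$, put $\tau=(e^{\gamma r}-1)/\gamma$, and define
\[
\bX^{(r)}=\bsigma\,\frac{e^{\gamma(\bZ-r)}-1}{\gamma}=e^{-\gamma r}(\bX-\tau\bsigma)\le\bX.
\]
Since $\Hbar_\gamma(\tau+e^{\gamma r}t)=e^{-r}\Hbar_\gamma(t)$, relation \eqref{eq:sum} gives $\Pr[\ba^\top\bX^{(r)}>t]=e^{-r}\Pr[\ba^\top\bX>t]$ for $t\ge0$. Apply Lemma~\ref{lem:support} to $\law(\bX^{(r)})-e^{-r}\law(\bX)$ and return to the scale of $\bZ$. We get
\begin{equation}\label{eq:shift}
\Pr[\bZ-r\in B]=e^{-r}\Pr[\bZ\in B]\qquad\text{for all Borel sets }B\subset\LL.
\end{equation}
Put $E=\max(\bZ)$ and $\bS=\bZ-E$. With $B=\{\bz\in\LL:\bz-\max(\bz)\in B'\}$, equation \eqref{eq:shift} reads $\Pr[E>r,\,\bS\in B']=e^{-r}\Pr[\bS\in B']$. This is (ii).

Finally, let $\bX$ and $\bX'$ satisfy (i) with the same $\bsigma$ and $\gamma$ and the same exceedance probabilities. Lemma~\ref{lem:support}, applied to $\law(\bX)-\law(\bX')$, shows that they have the same law. So do their spectral vectors.
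\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:process}]
If $E=\max Z$ is unit exponential and independent of $Z-E$, then $V=E+U$ with $U\le0$ independent of $E$. Hence $\Pr[V>t]=e^{-t}\E e^U$ for $t\ge0$.

Conversely, let $\xi_1,\xi_2,\dots$ be a dense sequence and put $\bZ_n=(Z(\xi_i))_{i\le n}$. For $r\ge0$, Lemma~\ref{lem:support} applies to $\law(\bZ_n-r)-e^{-r}\law(\bZ_n)$. For $k\le n$ and bounded measurable $g$, this gives
\[
\E[g(\bZ_k-r);\max(\bZ_n)>r]=e^{-r}\,\E[g(\bZ_k);\max(\bZ_n)>0].
\]
Let $n\to\infty$. The evaluations at the points $\xi_i$ generate the Borel $\sigma$-field of the path space, so $\Pr[Z-r\in B,\,\max Z>r]=e^{-r}\Pr[Z\in B]$ for all Borel sets $B$. Conclude as after \eqref{eq:shift}.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:approx}}

Here and in Appendix~\ref{app:suppl}, $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. Let $\psi(u)=e^u/(1+e^u)$, with $\psi(-\infty)=0$. For a fixed index $j$ and for $\bz$ with $z_j>-\infty$, define
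\begin{equation}\label{eq:coord}
u_i=z_i-z_j,\qquad w_i=\psi(u_i)\in[0,1),\qquad i\ne j.
\end{equation}
We write $\bW$ for the vector $\bw=(w_i)_{i\ne j}$ computed from $\bZ$. Note that $z_i>0$ if and only if $w_i>\psi(-z_j)$.

The main estimate says that, on the event $\{Z_j>0\}$, the variable $Z_j$ is nearly exponential and nearly independent of $\bW$. It is proved in Appendix~\ref{app:suppl}.

\begin{lemma}\label{lem:main}
Let $n\ge2$ be an integer, let $\bZ$ be an excess vector with $\dev(\bZ)\le e^{-n^4}$, and let $E$ be an independent unit exponential variable. Let $F:(0,\infty)\times[0,1]^{d-1}\to[-1,1]$ be a Borel function such that
\begin{equation}\label{eq:F}
|F(t,\bw)-F(t',\bw')|\le|t-t'|+\|\bw-\bw'\|+\sum_{i\ne j}\bigl|\1\{w_i>\psi(-t)\}-\1\{w_i'>\psi(-t')\}\bigr|.
\end{equation}
Then $\bigl|\E[F(Z_j,\bW)-F(E,\bW);\,Z_j>0]\bigr|\le C/\log n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(a)]
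Put $n=\lfloor\{\log(1/\eps)\}^{1/4}\rfloor$. Write the points of $\LL$ as $\bz=\bs+r$, with $\max(\bs)=0$ and $r>0$. Let $f:\LL\to[-1,1]$ be $1$-Lipschitz, and put
\[
f_0(\bs+r)=f(\bs+r)-\E f(\bs+E).
\]
We must show that $|\E f_0(\bZ)|\le C/\log n$. To do so, we split $f_0$ into pieces that live on the sets $\{z_j>0\}$ and still have mean zero along each line $\bs+E$.

Define
\[
\chi_j(\bs+r)=\frac{(1+s_j)_+\,\1\{s_j+r>0\}}{\sum_{i=1}^d(1+s_i)_+\,\1\{s_i+r>0\}},
\qquad g_j(\bs)=\E[(f_0\chi_j)(\bs+E)].
\]
The denominator is at least $1$, because $s_i=0$ for some $i$. Fix a Lipschitz function $\kappa$ supported in $[1,2]$ with $\E\kappa(E)=1$, and put
\[
f_j(\bs+r)=(f_0\chi_j)(\bs+r)-g_j(\bs)\,\kappa(r),\qquad j=1,\dots,d.
\]
Since $\sum_j\chi_j=1$, we have $\sum_jg_j=0$ and $\sum_{j=1}^df_j=f_0$. By construction, $\E f_j(\bs+E)=0$ for every $\bs$. Moreover, $f_j(\bz)=0$ unless $s_j>-1$ and $z_j>0$.

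Next, $|f_j|\le C$ and
\begin{equation}\label{eq:regular}
|f_j(\bz)-f_j(\bz')|\le C\rho(\bz,\bz')+C\sum_{i=1}^d\bigl|\1\{z_i>0\}-\1\{z_i'>0\}\bigr|.
\end{equation}
Indeed, $f_0\chi_j$ satisfies such a bound because $(1+s_i)_+$ is a Lipschitz function of $e^{s_i}$. Then $g_j$ is Lipschitz in $e^{\bs}$, because $\E|\1\{s_i+E>0\}-\1\{s_i'+E>0\}|=|e^{s_i}-e^{s_i'}|$.

Fix $j$ and use the coordinates $t=z_j$ and $\bw$ on $\{z_j>0\}$. With $y_j=1$ and $y_i=w_i/(1-w_i)$ for $i\ne j$, we have $r=t+\log\max(\by)$ and $e^{\bs}=\by/\max(\by)$. So the map $(t,\bw)\mapsto\bz(t,\bw)$ is Lipschitz from $(0,\infty)\times[0,\psi(1)]^{d-1}$ into $(\LL,\rho)$. Put
\[
F(t,\bw)=f_j\bigl(\bz(t,\min\{\bw,\psi(1)\})\bigr).
\]
If $\max(\bw)\ge\psi(1)$, then $s_j\le-1$ both before and after the truncation. Hence $F(z_j,\bw)=f_j(\bz)$ whenever $z_j>0$. The truncation does not affect the events $\{w_i>\psi(-t)\}$, so by \eqref{eq:regular} the function $F/C$ satisfies the assumptions of Lemma~\ref{lem:main}.

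Now $\E[F(Z_j,\bW);Z_j>0]=\E f_j(\bZ)$. On $\{Z_j>0\}$, the substitution $r=t-S_j$ gives
\[
\int_0^\infty F(t,\bW)e^{-t}\dd t=e^{-S_j}\int_{-S_j}^\infty f_j(\bS+r)e^{-r}\dd r=e^{-S_j}\int_0^\infty f_j(\bS+r)e^{-r}\dd r=0.
\]
Lemma~\ref{lem:main} therefore yields $|\E f_j(\bZ)|\le C/\log n$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(b)]
We construct $(Z_1,Z_2)$ and put $Z_i=Z_2$ for $i>2$. Use the coordinates $t=z_1$ and $u=z_2-z_1$. The convex combinations are $t+bu$ with $b\in[0,1]$, and $\LL$ corresponds to $\{t+u_+>0\}$. On this set,
\[
h_0(t,u)=\tfrac12e^{-(t+u_+)-|u|}
\]
is the density of a standard GP vector: the maximum $t+u_+$ is unit exponential and independent of $u$.

Let $g$ be the real even function with Fourier transform $\hat g(\tau)=\exp\{-\cosh(\tau/2)\}$. Then $g(0)>0$. Moving the contour in the inversion formula to $\operatorname{Im}\tau=\pm2$, which is allowed since $\cos1>0$, gives $|g(x)|\le Ce^{-2|x|}$. Put $N=5\log\log(1/\eps)$ and
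\[
q(t,u)=c_0\,g(t)\,g(u)\cos(Nu),
\]
where the absolute constant $c_0>0$ is such that $|q(t,u)|\le\frac14e^{-2|t|-2|u|}$. Then $|q|\le h_0/2$ on $\LL$. Let $(Z_1,Z_2-Z_1)$ have density $(h_0+q)/m_N$ on $\LL$, where $m_N\in[1/2,3/2]$ is the normalizing constant.

We first bound $\dev(\bZ)$. Let $q_b(v)=\int_\R q(v-bu,u)\dd u$. Then $|q_b(v)|\le Ce^{-|v|}$, and
\[
\hat q_b(\tau)=\tfrac{c_0}2\,\hat g(\tau)\{\hat g(b\tau-N)+\hat g(b\tau+N)\}.
\]
Since $|\tau|+|b\tau\pm N|\ge N$, we have
\[
\cosh(\tau/2)+\cosh\{(b\tau\pm N)/2\}\ge\tfrac12\cosh(\tau/2)+\tfrac12\cosh(N/4).
\]
Fourier inversion gives $|q_b|\le Ce^{-\cosh(N/4)/2}$. Taking the geometric mean of the two bounds on $q_b$, we find $\int|q_b|\le Ce^{-\cosh(N/4)/4}$. The half-planes $\{t+bu>v\}$, $v\ge0$, lie in $\LL$, and $h_0$ satisfies \eqref{eq:exp}. Hence, for small $\eps$,
\[
\dev(\bZ)\le4\sup_b\int|q_b|\le C\exp\bigl[-\tfrac18\{\log(1/\eps)\}^{5/4}\bigr]\le\eps.
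\]

We now separate $\bZ$ from the GP family. On $(0,\infty)$, the function $g$ is not a multiple of $e^{-t}$. So there is a smooth $\phi$ with compact support in $(0,\infty)$ such that $\int\phi(t)e^{-t}\dd t=0$ and $\int\phi g>0$. Choose also a smooth $\chi$ with compact support in $(-\infty,0)$ such that $\int\chi g>0$. In the notation $\bz=\bs+r$, put
\[
f(\bs+r)=N^{-1}\phi(r)\,\chi(s_2)\cos(Ns_2),
\]
with $f=0$ if $s_2=-\infty$. This function is bounded and Lipschitz for $\rho$, uniformly in $N\ge1$. By (R2), $\E f(\bZ')=0$ for every standard GP vector $\bZ'$, including the one with density $h_0$. For our vector $\bZ$, we have $r=t$ and $s_2=u$ whenever $s_2<0$. Therefore
\[
\E f(\bZ)=\frac{c_0}{m_NN}\int\phi(t)g(t)\dd t\int\chi(u)g(u)\cos^2(Nu)\dd u.
\]
By the Riemann--Lebesgue lemma, this is at least $c/N$ for large $N$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:pos}}

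\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $\nu$ be the law of the spectral vector, and fix an integer $n>1/\gamma$. The space $L^\infty(\nu)$ has infinite dimension. It therefore contains a nonzero $g$ with $\int Q(e^{\gamma\bs})g(\bs)\,\nu(\mathrm d\bs)=0$ for all polynomials $Q$ of degree at most $n$. Scale $g$ so that $|g|\le1/(2n\gamma)$. Then
\[
\{e^{-r}+n\gamma\,e^{-n\gamma r}g(\bs)\}\dd r\,\nu(\mathrm d\bs),\qquad r>0,
\]
is a probability measure whose density with respect to $e^{-r}\dd r\,\nu(\mathrm d\bs)$ lies in $[1/2,3/2]$. Let $(M,\bS')$ have this law, and put $\bX'=\bsigma(e^{\gamma(\bS'+M)}-1)/\gamma$.

For $\ba\ne\bm0$ and $t\ge0$, put $p_j=a_j\sigma_j/\ba^\top\bsigma$ and $y=1+\gamma t/\ba^\top\bsigma\ge1$. The event $\{\ba^\top\bX'>t\}$ equals $\{e^{-\gamma M}<\bp^\top e^{\gamma\bS'}/y\}$, and $\bp^\top e^{\gamma\bS'}/y\le1$. Its probability is thus
\[
y^{-1/\gamma}\int(\bp^\top e^{\gamma\bs})^{1/\gamma}\,\nu(\mathrm d\bs)+y^{-n}\int(\bp^\top e^{\gamma\bs})^ng(\bs)\,\nu(\mathrm d\bs).
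\]
The first term is $\Pr[\ba^\top\bX>t]$ and the second is zero.

If $\bX'$ were GP, it would have scale $\bsigma$ and common shape $\gamma$ by (R1). Then $M$ and $\bS'$ would be independent by (R2), and $\E[g(\bS');M>r]$ would vanish. But this expectation equals $e^{-n\gamma r}\int g^2\dd\nu$, which is not a multiple of $\Pr[M>r]=e^{-r}$ as a function of $r$, and in particular is not zero.\footnote{The non-proportionality is what contradicts independence: for independent $M$ and $\bS'$, the quantity that vanishes is the centred expectation $\E[g(\bS')-\E g(\bS');M>r]$, whereas here it equals $(e^{-n\gamma r}-e^{-r})\int g^2\dd\nu\ne0$ for $r>0$.}
\end{proof}

\subsection*{Proofs for Section~\ref{sec:free}}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
If $\bX$ is GP, then $\bZ=\bS+E$ by (R1) and (R2), and $\bS$ is finite. So $\Pr[\min(\bZ)>t]=e^{-t}\,\E e^{\min(\bS)}$ for $t\ge0$, which gives \eqref{eq:dep}.

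Conversely, assume \eqref{eq:dep}. Put $\bx(t)=\bsigma(e^{\bgamma t}-1)/\bgamma$. For $\ba\in(0,\infty)^d$ and $t\ge0$,
\[
0<\Pr[\min(\bZ)>t]\le\Pr[\ba^\top\bX>\ba^\top\bx(t)]\le\Pr[\max(\bZ)>t]\le de^{-t}.
\]
Hence the excess law of $\ba^\top\bX$ is defined, say with scale $\sigma(\ba)$ and shape $\gamma(\ba)$, and
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\,t^{-1}\log\Hbar_{\gamma(\ba)}\bigl(\ba^\top\bx(t)/\sigma(\ba)\bigr)=-1.
\end{equation}

Suppose first that some $\gamma_j$ is zero. Put $\sigma_i^*=\sigma_i\1\{\gamma_i=0\}$. Then $\ba^\top\bx(t)=t\,\ba^\top\bsigma^*+O(1)$, so \eqref{eq:rate} forces $\gamma(\ba)=0$ and $\sigma(\ba)=\ba^\top\bsigma^*$. Lemma~\ref{lem:support}(a) now applies to $\mu=\law(\bX-\bsigma^*)-e^{-1}\law(\bX)$. If $\gamma_k<0$ for some $k$, we get $0=\mu\{x_k>0\}=(1-e^{-1})\Pr[X_k>0]$, a contradiction. Thus $\bgamma=\bm0$ and $\bsigma^*=\bsigma$, and Theorem~\ref{thm:exact} applies with $A=(0,\infty)^d$.

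Suppose next that all $\gamma_j$ are negative. Put $\omega_j=\sigma_j/|\gamma_j|$ and $\gamma^*=\max(\bgamma)$. Since $\bX\le\bomega$ and $\bx(t)\to\bomega$, the upper endpoint of $\ba^\top\bX$ is $\ba^\top\bomega$. So $\gamma(\ba)<0$ and $\sigma(\ba)=|\gamma(\ba)|\,\ba^\top\bomega$. As $\ba^\top\bomega-\ba^\top\bx(t)=\sum_ja_j\omega_je^{\gamma_jt}$, the left-hand side of \eqref{eq:rate} equals $-\gamma^*/\gamma(\ba)$. Hence $\gamma(\ba)=\gamma^*$ for all $\ba\in(0,\infty)^d$. By Theorem~\ref{thm:exact}, $\bX$ is GP with scale $|\gamma^*|\bomega$ and common shape $\gamma^*$. By (R1), $\gamma_j=\gamma^*$ for all $j$.
\end{proof}

\section{Supplementary proofs}\label{app:suppl}

This appendix proves Lemma~\ref{lem:main}. The index $j$ is fixed and we use the coordinates \eqref{eq:coord}. We first treat monomials $\bw^{\bk}=\prod_{i\ne j}w_i^{k_i}$, with bounds that are uniform in the multi-index $\bk$, and then pass to general functions by polynomial approximation. All the bounds are trivial for bounded $n$, so we may assume that $n$ exceeds any given constant depending on $d$.

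\begin{lemma}\label{lem:mono}
Let $n\ge2$ be an integer and let $\mu$ be a signed measure on $\LL$ such that
\[
\int e^{\max(\bz)/2}\dd|\mu|\le1,\qquad|\mu\{\bp^\top\bz>t\}|\le e^{-n^4}\quad(\bp\in\Delta,\ t\ge0).
\]
Let $\phi$ be a $1$-Lipschitz function with $|\phi|\le1$ that vanishes on $(-\infty,0]$. Then, for all multi-indices $\bk$,
\[
\Bigl|\int_{\{z_j>0\}}\phi(z_j)\,\bw^{\bk}\dd\mu\Bigr|\le Cn^{-c}.
\]
\end{lemma}

\begin{proof}
Let $J=\{i\ne j:k_i\ge1\}$ and $\bu=(u_i)_{i\in J}$. All integrals below are over the set where $z_j$ and $\bu$ are finite; the integrand in the statement vanishes elsewhere. Put
\[
M=\max(\bz),\qquad\beta=1/(4d),\qquad\delta=n^{-1/(4d)},
\]
with $n$ so large that $\delta\le\beta$. For $\bb\in[\delta,2\delta]^J$, let $v_{\bb}=z_j+\bb^\top\bu$. Since $|\bb|_1\le1/2$, we have $v_{\bb}=\bp^\top\bz$ for some $\bp\in\Delta$ with support $J\cup\{j\}$. Write $v$ for $v_{\bb}$ at $\bb_0=(\delta,\dots,\delta)$.

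Suppose that $v_{\bb}>0$ for some $\bb\in[\delta,2\delta]^J$. Then
\begin{equation}\label{eq:ubound}
-M/\delta\le u_i\le2M,\qquad i\in J.
\end{equation}
Indeed, with $\bar u=\max_{i\in J}(u_i)_+$, we have $M\ge z_j+\bar u$ and $0<v_{\bb}\le z_j+\bar u/2-\delta(-u_i)_+$. So $M>\bar u/2+\delta(-u_i)_+$.

\emph{Step 1: moments.} Let $\phi_r$ be the $r$-fold primitive of $\phi$ vanishing on $(-\infty,0]$. Then $|\phi_r'(t)|\le t^r/r!$ for almost all $t>0$. Also, $|\mu\{v_{\bb}>t\}|\le\min(e^{-n^4},e^{-t/2})\le e^{-n^4/2}e^{-t/4}$. By Fubini's theorem,
\begin{equation}\label{eq:prim}
\Bigl|\int\phi_r(v_{\bb})\dd\mu\Bigr|=\Bigl|\int_0^\infty\phi_r'(t)\,\mu\{v_{\bb}>t\}\dd t\Bigr|\le4^{r+1}e^{-n^4/2}.
\end{equation}
If $J$ is empty, the case $r=0$ proves the lemma. Assume from now on that it is not.

Let $\balpha$ be a multi-index on $J$ with $r=|\balpha|_1\le n$. Put $\tau=e^{-n^2}$, so that $n\tau\le\delta$. Take the mixed forward difference of $\bb\mapsto\phi_r(v_{\bb})$ at $\bb_0$, of order $\balpha$ and step $\tau$, and divide it by $\tau^r$. The result is $\bu^{\balpha}$ times an average of values $\phi(v_{\bb})$ with $\bb\in[\delta,2\delta]^J$ and $|\bb-\bb_0|_1\le r\tau$. By \eqref{eq:ubound}, it differs from $\bu^{\balpha}\phi(v)$ by at most $r\tau(M/\delta)^{r+1}$. Since $M^{r+1}\le2^{r+1}(r+1)!\,e^{M/2}$, inequality \eqref{eq:prim} gives, for large $n$,
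\begin{equation}\label{eq:moments}
\Bigl|\int\bu^{\balpha}\phi(v)\dd\mu\Bigr|\le(2/\tau)^r4^{r+1}e^{-n^4/2}+r\tau(2/\delta)^{r+1}(r+1)!\le e^{-n^2/2}.
\end{equation}

\emph{Step 2: the Laplace transform near the origin.} Define
\[
G(\bzeta)=\int\phi(v)\,e^{\bzeta^\top\bu}\dd\mu,\qquad\bzeta\in\mathbb C^J,\quad-2\beta\delta\le\operatorname{Re}\zeta_i\le\beta.
\]
By \eqref{eq:ubound}, the integrand is at most $e^{M/2}$ in modulus. So $G$ is continuous and bounded by $1$ on this product of strips, and holomorphic in its interior.

Let $\|\bzeta\|\le\beta\delta$. The function $\lambda\mapsto G(\lambda\bzeta)$ is holomorphic and bounded by $1$ for $|\lambda|<2$, so its $r$th Taylor coefficient is at most $2^{-r}$ in modulus. For $r\le n$, this coefficient is also at most $|\bzeta|_1^re^{-n^2/2}/r!$, by \eqref{eq:moments}. Hence, for large $n$,
\begin{equation}\label{eq:small}
|G(\bzeta)|\le e^{1-n^2/2}+2^{-n}\le e^{-n/2},\qquad\|\bzeta\|\le\beta\delta.
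\end{equation}

\emph{Step 3: propagation along the strips.} Let $g$ be holomorphic on $\{0<\operatorname{Re}\zeta<\beta\}$, and continuous and bounded by $1$ on the closure. The Poisson inequality for the subharmonic function $\log|g|$, with the nonpositive contribution of the right-hand boundary omitted, reads
\[
\log|g(\beta/2+\ii y)|\le\int_\R\frac{\log|g(\ii t)|}{2\beta\cosh\{\pi(y-t)/\beta\}}\dd t.
\]
If $|g(\ii t)|\le e^{-K}$ for $|t|\le\beta\delta$, where $K\ge0$, the right-hand side is at most $-K\delta e^{-\pi}e^{-\pi|y|/\beta}$. Start from \eqref{eq:small} and apply this bound to the coordinates of $\bzeta$ one after the other. We obtain
\[
\log|G(\beta/2+\ii\by)|\le-\tfrac n2(\delta e^{-\pi})^d\,e^{-\pi|\by|_1/\beta},\qquad\by\in\R^J.
\]
Since $\delta^d=n^{-1/4}$, it follows that
\begin{equation}\label{eq:line}
|G(\beta/2+\ii\by)|\le e^{-c\sqrt n}\qquad\text{if }|\by|_1\le Y:=\frac{\beta\log n}{4\pi}.
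\end{equation}

\emph{Step 4: monomials.} If $|\operatorname{Im}\xi|\le1$, then $\operatorname{Re}e^\xi>0$, and so $|\psi(\xi)|\le\min(1,e^{\operatorname{Re}\xi})$. For each integer $l\ge1$, the function $\psi(\xi)^le^{-\beta\xi/2}$ is therefore holomorphic on this strip and bounded there by $e^{-\beta|\operatorname{Re}\xi|/2}$. A contour shift and Fourier inversion give
\[
\psi(u)^l=\int_\R q_l(y)\,e^{(\beta/2+\ii y)u}\dd y,\qquad u\in\R,
\]
where $|q_l(y)|\le Ce^{-|y|}$ uniformly in $l$. By Fubini's theorem, \eqref{eq:line} and $|G|\le1$,
\[
\Bigl|\int\phi(v)\,\bw^{\bk}\dd\mu\Bigr|\le C\int_{\R^J}e^{-|\by|_1}|G(\beta/2+\ii\by)|\dd\by\le Ce^{-c\sqrt n}+Ce^{-Y/2}\le Cn^{-c}.
\]

It remains to replace $v$ by $z_j$. The difference $\phi(v)-\phi(z_j)$ vanishes unless $v>0$ or $z_j>0$, and in both cases $u_i\le2M$ for $i\in J$. Using $|u|\psi(u)\le1+u_+$, we find
\[
|\phi(v)-\phi(z_j)|\,\bw^{\bk}\le\delta d(1+2M).
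\]
The integral of the right-hand side with respect to $|\mu|$ is at most $C\delta=Cn^{-1/(4d)}$.
\end{proof}

\begin{lemma}\label{lem:indep}
Let $n\ge2$ be an integer and let $\bZ$ be an excess vector with $\dev(\bZ)\le e^{-n^4}$. For all $t\ge0$ and all multi-indices $\bk$,
\[
\bigl|\E[\bW^{\bk};Z_j>t]-e^{-t}\,\E[\bW^{\bk};Z_j>0]\bigr|\le Cn^{-c}.
\]
\end{lemma}

\begin{proof}
Put $\eps=e^{-n^4}$ and $\mu_t=\law(\bZ-t)-e^{-t}\law(\bZ)$. Since $\bw$ does not change when a scalar is added to $\bz$, the quantity to be bounded is $I=\int_{\{z_j>0\}}\bw^{\bk}\dd\mu_t$. For $r\ge0$ and $\bp\in\Delta$, the hypothesis gives
\[
|\mu_t\{\bp^\top\bz>r\}|\le2\eps,\qquad|\mu_t|\{\max(\bz)>r\}\le2d(e^{-r}+\eps),\qquad|\mu_t|\{0<z_j\le r\}\le2r+4\eps.
\]
Let $\mu$ be the restriction of $\mu_t$ to $\{0<\max(\bz)\le n^4\}$. The rest of $\LL$ has $|\mu_t|$-measure at most $4d\eps$. Moreover, $|\mu|\{\max(\bz)>r\}\le4de^{-r}$ for all $r\ge0$, so that $\int e^{\max(\bz)/2}\dd|\mu|\le2+4d$. Thus $\mu/(2+4d)$ satisfies the assumptions of Lemma~\ref{lem:mono}.

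Apply that lemma with $\phi(r)=\min(r_+,\eta)$, where $0<\eta\le1$. The function $\phi/\eta$ differs from the indicator of $(0,\infty)$ only on $(0,\eta)$, and by at most $1$. Hence $|I|\le Cn^{-c}/\eta+2\eta+C\eps$. Take $\eta=n^{-c/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Define two measures on $(0,\infty)\times[0,1]^{d-1}$ by
\[
P=\Pr[(Z_j,\bW)\in\cdot\,,\ Z_j>0],\qquad Q=\Pr[(E,\bW)\in\cdot\,,\ Z_j>0].
\]
By Lemma~\ref{lem:indep}, taking differences and monotone limits,
\begin{equation}\label{eq:interval}
\Bigl|\int_{\{t\in I\}}\bw^{\bk}\dd(P-Q)\Bigr|\le Cn^{-c}\qquad\text{for all intervals }I\subset(0,\infty)\text{ and all }\bk.
\end{equation}

Let $N\ge2$ be an integer. We smooth in $\bw$ with the classical Jackson operator. Write $w_i=(1+\cos\theta_i)/2$, and let $K(\bw,\cdot)$ be the law of $(\{1+\cos(\theta_i+\Theta_i)\}/2)_{i\ne j}$. Here the $\Theta_i$ are independent, with density proportional to $\{\sin(N\theta/2)/\sin(\theta/2)\}^4$ on $[-\pi,\pi]$. This density is an even trigonometric polynomial of degree $2N-2$, and it is bounded by $CN(1+N|\theta|)^{-4}$. Consequently,
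\begin{equation}\label{eq:jackson}
\int\Lambda(\bw,\bw')\,K(\bw,\mathrm d\bw')\le C,\qquad\text{where }\Lambda(\bw,\bw')=(1+N\|\bw-\bw'\|)^2.
\end{equation}
For bounded Borel $g$, the function $Kg(\bw)=\int g(\bw')K(\bw,\mathrm d\bw')$ is a polynomial of degree less than $2N$ in each variable. Expand it in the Chebyshev polynomials $T_l(2w_i-1)$, whose coefficients have absolute sum at most $6^l$. This shows that $Kg(\bw)=\sum_{\bk}\bw^{\bk}\int g\dd\lambda_{\bk}$, for signed measures $\lambda_{\bk}$ whose total variations sum to at most $C^N$.

Now let $g(t,\bw)$ be bounded by $C$, and of variation at most $CN$ in $t\in(0,N]$ for every $\bw$. Let $K$ act on $\bw$. The coefficients of $Kg$ are functions of $t$ whose suprema and variations on $(0,N]$ sum to at most $C^N$. Write each coefficient as a difference of two monotone functions and integrate \eqref{eq:interval} over their level sets. We get
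\begin{equation}\label{eq:Kg}
\Bigl|\int_{\{t\le N\}}Kg\dd(P-Q)\Bigr|\le C^Nn^{-c}.
\end{equation}
By \eqref{eq:F}, this applies to $g=F$. It also applies to $g=h$, where
\[
h(t,\bw)=\frac1N+\sum_{i\ne j}\bigl(1+N|w_i-\psi(-t)|\bigr)^{-2},
\]
because each summand is unimodal in $t$ and bounded by $1$.

The function $h$ controls the smoothing error. If $\psi(-t)$ lies between $w_i$ and $w_i'$, then $|w_i-\psi(-t)|\le\|\bw-\bw'\|$. So \eqref{eq:F} and the triangle inequality give
\[
|F(t,\bw)-F(t,\bw')|\le\Lambda(\bw,\bw')\,h(t,\bw),\qquad
\frac1{\Lambda(\bw,\bw')}\le\frac{h(t,\bw')}{h(t,\bw)}\le\Lambda(\bw,\bw').
\]
By \eqref{eq:jackson} and Jensen's inequality, $|F-KF|\le Ch$ and $ch\le Kh\le Ch$. Using \eqref{eq:Kg} first for $F$ and then for $h$, we obtain
\begin{align*}
\Bigl|\int_{\{t\le N\}}F\dd(P-Q)\Bigr|
&\le C^Nn^{-c}+C\int_{\{t\le N\}}Kh\dd(P+Q)\\
&\le C^Nn^{-c}+C\int h\dd Q.
\end{align*}
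The variable $\psi(-E)$ is independent of $\bZ$ and has a density bounded by $4$. Hence $\int h\dd Q\le C/N$. Finally, $(P+Q)\{t>N\}\le2e^{-N}+e^{-n^4}$. Altogether,
\[
\Bigl|\int F\dd(P-Q)\Bigr|\le\frac CN+C^Nn^{-c}.
\]
Choose $N=\lfloor c'\log n\rfloor$, with $c'>0$ so small that $C^N\le n^{c/2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andersson and Boman(2014)]{AB14}
Andersson, J. and Boman, J. (2014). Stability estimates with a priori bound for the inverse local Radon transform. arXiv:1405.3922.

\bibitem[Basrak et~al.(2002)]{BDM02}
Basrak, B., Davis, R.~A., and Mikosch, T. (2002). A characterization of multivariate regular variation. \emph{The Annals of Applied Probability}, 12:908--920.

\bibitem[Boman and Lindskog(2009)]{BL09}
Boman, J. and Lindskog, F. (2009). Support theorems for the Radon transform and Cram\'er--Wold theorems. \emph{Journal of Theoretical Probability}, 22:683--710. arXiv:0802.4373.

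\bibitem[Caro et~al.(2014)]{CDR14}
Caro, P., Dos Santos Ferreira, D., and Ruiz, A. (2014). Stability estimates for the Radon transform with restricted data and applications. \emph{Advances in Mathematics}, 267:523--564.

\bibitem[Cholaquidis(2026)]{C26}
Cholaquidis, A. (2026). Sharp stability for restricted Cram\'er--Wold projections. arXiv:2612.32456.

\bibitem[de~Haan(1978)]{dH78}
de~Haan, L. (1978). A characterization of multidimensional extreme-value distributions. \emph{Sankhy\=a, Series A}, 40:85--88.

\bibitem[Dinny\'es and \'Odor(2023)]{DO23}
Dinny\'es, E. and \'Odor, T. (2023). Local support theorem for the exponential Radon transform. arXiv:2309.00998.

\bibitem[Dombry and Ribatet(2015)]{DR15}
Dombry, C. and Ribatet, M. (2015). Functional regular variations, Pareto processes and peaks over threshold. \emph{Statistics and Its Interface}, 8:9--17.

\bibitem[Ferreira and de~Haan(2014)]{FdH14}
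Ferreira, A. and de~Haan, L. (2014). The generalized Pareto process; with a view towards application and simulation. \emph{Bernoulli}, 20:1717--1737.

\bibitem[Hentschel et~al.(2026)]{HRSE26}
Hentschel, M., R\"ottger, F., Segers, J., and Engelke, S. (2026). Directional variograms for multivariate extremes. arXiv:2607.03290.

\bibitem[Hult and Lindskog(2006)]{HL06}
Hult, H. and Lindskog, F. (2006). On Kesten's counterexample to the Cram\'er--Wold device for regular variation. \emph{Bernoulli}, 12:133--142.

\bibitem[Kiriliouk et~al.(2019)]{KRSW19}
Kiriliouk, A., Rootz\'en, H., Segers, J., and Wadsworth, J.~L. (2019). Peaks over thresholds modeling with multivariate generalized Pareto distributions. \emph{Technometrics}, 61:123--135.

\bibitem[Rootz\'en et~al.(2018a)]{RSW}
Rootz\'en, H., Segers, J., and Wadsworth, J.~L. (2018a). Multivariate generalized Pareto distributions: parametrizations, representations, and properties. \emph{Journal of Multivariate Analysis}, 165:117--131. arXiv:1705.07987.

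\bibitem[Rootz\'en et~al.(2018b)]{RSWb}
Rootz\'en, H., Segers, J., and Wadsworth, J.~L. (2018b). Multivariate peaks over thresholds models. \emph{Extremes}, 21:115--145.

\bibitem[Rootz\'en and Tajvidi(2006)]{RT06}
Rootz\'en, H. and Tajvidi, N. (2006). Multivariate generalized Pareto distributions. \emph{Bernoulli}, 12:917--930.

\bibitem[Strichartz(1982)]{S82}
Strichartz, R.~S. (1982). Radon inversion---variations on a theme. \emph{The American Mathematical Monthly}, 89:377--384, 420--423.

\end{thebibliography}

\end{document}
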